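# On the Rate of Strict Localization for Lipschitz Global Methods in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective Pijavskiĭ-Shubert algorithm converges to the weak Pareto set, which may be far from the Pareto set. We prove that, for every Lipschitz problem on a cube with $n$ variables and $m\ge2$ objectives, adding almost any small term $a\cdot x-c|x|^2$ to all objectives makes the algorithm converge to the Pareto set of the perturbed problem. With cells of diameter $h$, the Hausdorff error in the decision space is at most $h^{1/(d+2)}$ up to logarithms, where $d=\min\{n,(n+m-1)/2,2(m-1)\}$. A computable error certificate has the same rate. For this algorithm and these perturbations, the exponent is sharp for all $n$ and $m$.

**Keywords:** Lipschitz optimization · Pareto set · Hausdorff distance · Generic error bounds

## 1 Introduction

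A deterministic global method should approach the whole solution set and report how far it still is from it. Lovison and Hartikainen [12] pursued this goal by extending the Pijavskiĭ-Shubert method [17,18] to several objectives. Their main theorem asserts that the resulting algorithm, mPS, *strictly localizes* the Pareto set of every Lipschitz function: the union of the active cells converges to it in the Hausdorff distance. No rate or stopping rule is given.

That statement needs a correction. Its proof assumes that a dominated point can be improved in all objectives at once, and the true limit is the weak Pareto set (Proposition 1 and Section 5.1).

The related work known to us follows three main lines:

1. Approximation of Pareto optima by regularization [14,15], by covering [7] or by branch and bound [5]. Eichfelder and Stein [6] study the limits of branch-and-bound enclosures in the objective space.
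2. Sharp complexity bounds for certifying the optimal value of a single Lipschitz objective [1,20].
3. Analysis under linear perturbations. This gives quadratic growth for scalar semialgebraic problems [4], and polynomial bounds on the expected number of Pareto optima of discrete problems [3].

These results do not give a rate in the decision space for general Lipschitz objectives. The difficulty is that a point can be almost undominated and still lie far from every Pareto optimum.

In this paper we determine the rate for almost every problem, in the spirit of prevalence [11]. Let $f:[0,1]^n\to\mathbb R^m$ be any Lipschitz function, with $m\ge2$, and put

$$q=m-1,\qquad d=\min\Big\{n,\ \frac{n+q}{2},\ 2q\Big\}.\tag{1}$$

We add the same small term $a\cdot x-c|x|^2$ to all normalized objectives and prove the following.

1. For almost every $(a,c)$, mPS strictly localizes the Pareto set of the perturbed problem. After $k$ steps the error is at most $2^{-k/(d+2)}$ times a power of $k$, and the sampled values certify it (Theorem 1).
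2. For all $n$ and $m$ there is an $f$ for which this rate is attained, up to a power of $k$, for almost every sufficiently small $(a,c)$ (Theorem 2).
3. A common linear term alone does not ensure strict localization (Section 5.1).

The exponent is at least $1/(2m)$, whatever the number of variables. For two objectives it is $1/3$ if $n=1$, $2/7$ if $n=2$, and $1/4$ if $n\ge3$. No smoothness or convexity is assumed.

## 2 The Multiobjective Pijavskiĭ-Shubert Algorithm

All objectives are maximized on $D=[0,1]^n$. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Positive constants $C$ depend only on $n,m$ and may change from line to line.

- A vector $v$ *dominates* $v'$ if $v\ge v'$ and $v\ne v'$. The *Pareto set* $P$ consists of the points whose value is not dominated in $f(D)$. For every $x$ there is $y\in P$ with $f(y)\ge f(x)$: maximize $\sum_jf_j$ on the compact set $\{f\ge f(x)\}$.
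- The *gap* is the standard merit function (see [19])
$$\Delta(x)=\max_{y\in D}\min_j\big(f_j(y)-f_j(x)\big)\ge0.$$
Its zero set $W\supseteq P$ is the *weak Pareto set*. If all $f_j$ are $L$-Lipschitz, so is $\Delta$.
- The Hausdorff distance is denoted by $d_{\mathcal H}$. If $S\supseteq P$, then $d_{\mathcal H}(S,P)=\sup_{x\in S}\operatorname{dist}(x,P)$.

Dividing each objective by the Lipschitz constant supplied to mPS does not change the run. We therefore describe the algorithm of [12] for 1-Lipschitz components. Put $h_k=\sqrt n\,2^{-k}$.

**Algorithm 1 (mPS).** Start with $D$ as the only active cell. At step $k=1,2,\dots$:

1. Replace each active cell by its $2^n$ closed dyadic subcubes, which have diameter $h_k$.
2. Evaluate $f$ at their corners.
3. Discard a cell if, for each of its corners $v$, the vector $f(v)+h_k\mathbf 1$ is dominated by a computed value.

Let $S_k$ be the union of the cells that remain active, and $V_k$ the set of their corners.

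**Proposition 1.** *If the components of $f$ are 1-Lipschitz, then*
$$\{\Delta<h_k/2\}\subseteq S_k\subseteq\{\Delta\le5h_k/2\}.$$
*In particular $P\subseteq S_k$ and $d_{\mathcal H}(S_k,W)\to0$.*

*Proof.* A point $x\notin S_k$ lies in a cell discarded at some step $i\le k$. Let $v$ be the corner of that cell nearest to $x$. Some evaluated $p$ satisfies $f(p)\ge f(v)+h_i\mathbf 1\ge f(x)+\frac12h_i\mathbf 1$. Hence $\Delta(x)\ge h_k/2$.

Now suppose $\Delta(x)>5h_k/2$. The maximum defining $\Delta(x)$ is attained at some $y\in P\subseteq S_k$. Choose $p\in V_k$ within $h_k/2$ of $y$. Every corner $v$ of a cell of step $k$ containing $x$ satisfies
$$f_j(p)\ge f_j(v)+\Delta(x)-\tfrac32h_k>f_j(v)+h_k\quad\text{for all }j.$$
So no such cell survives. Finally, the compact sets $S_k$ decrease to $W$. □

## 3 Extending mPS with an Error Certificate

The following numbers require no further evaluations:
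$$r_k(p)=\max\{|v-p|:\ v\in V_k,\ f(v)+h_k\mathbf 1\ge f(p)\},\qquad p\in V_k,$$
$$R_k=2h_k+\max_{v\in V_k}\ \min_{p\in V_k}\big(|v-p|+r_k(p)\big).$$

**Proposition 2.** *If the components of $f$ are 1-Lipschitz, then $d_{\mathcal H}(S_k,P)\le R_k$ for all $k\ge1$.*

*Proof.* Given $p\in V_k$, take $y\in P$ with $f(y)\ge f(p)$. A corner $v$ of an active cell containing $y$ satisfies $f(v)+h_k\mathbf 1\ge f(p)$. Thus $\operatorname{dist}(p,P)\le r_k(p)+h_k$. It remains to note that every point of $S_k$ is within $h_k$ of $V_k$. □

Stopping when $R_k\le\delta$ therefore always guarantees accuracy $\delta$. We next estimate how soon this happens.

## 4 Global Convergence for Almost Every Perturbation

### 4.1 The Perturbed Problems

In this section the components of $f$ are $\frac12$-Lipschitz. Any Lipschitz problem has this form after rescaling, which amounts to supplying mPS with doubled constants.

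- For $\theta=(a,c)\in\mathbb R^n\times\mathbb R$, put
$$p_\theta(x)=a\cdot x-c|x|^2,\qquad f^\theta=f+p_\theta\mathbf 1.$$
- We write $\Delta_\theta,P_\theta,W_\theta,S_k(\theta),R_k(\theta)$ for the objects attached to $f^\theta$.
- Let $\Theta=[-\sigma,\sigma]^{n+1}$ with $\sigma=1/(6\sqrt n)$. For $\theta\in\Theta$ the components of $f^\theta$ are 1-Lipschitz, so Propositions 1 and 2 apply. The function $R_k$ is Borel, because it is determined by finitely many linear inequalities in $\theta$.
- The proofs also use the larger box $\Theta'=[-3,3]^{n+1}$. For $\theta\in\Theta'$ the gap $\Delta_\theta$ is $10\sqrt n$-Lipschitz.

### 4.2 Counting Nearly Optimal Cubes

We begin with a scalar estimate. Fourier and complex analysis have been applied to Legendre transforms in the study of volume products, for example in [2]. The inequality needed here has a short direct proof.

**Proposition 3.** *Let $X,B\subset\mathbb R^n$ be bounded Borel sets. Let $g,\chi$ be real Borel functions such that $G(x,a)=\chi(a)-g(x)-a\cdot x\ge0$ on $X\times B$. Then, for $\eta>0$,*
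$$|\{(x,a)\in X\times B:G(x,a)\le\eta\}|\le e\,(2\pi\eta)^{n/2}\sqrt{|X||B|}.$$

*Proof.* The function $\Phi(\zeta)=\int_B\int_Xe^{-\zeta G}\,dx\,da$ is bounded and continuous for $\operatorname{Re}\zeta\ge0$, and holomorphic for $\operatorname{Re}\zeta>0$. For real $\tau\neq0$,
$$\Phi(\mathrm i\tau)=\int_Be^{-\mathrm i\tau\chi(a)}\Big(\int_Xe^{\mathrm i\tau g(x)}e^{\mathrm i\tau a\cdot x}\,dx\Big)\,da.$$
By Plancherel's theorem, the inner integral has squared $L^2(\mathbb R^n)$ norm $(2\pi/|\tau|)^n|X|$. The Cauchy-Schwarz inequality then gives
$$|\zeta^n\Phi(\zeta)^2|\le(2\pi)^n|X||B|$$
on the imaginary axis. The left side grows at most polynomially, so the Phragmén-Lindelöf principle extends the bound to the half-plane. Take $\zeta=1/\eta$, and note that $e^{-G/\eta}\ge e^{-1}$ where $G\le\eta$. □

**Proposition 4.** *For $0<\varepsilon\le6n$,*
$$\int_{\Theta'}|\{x\in D:\Delta_\theta(x)\le\varepsilon\}|\,d\theta\le C\varepsilon^{(n-q)/2}.\tag{2}$$
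*Let $\delta=h_i$ with $i\ge1$, and let $N_\theta(\delta)$ be the number of dyadic cubes of diameter $\delta$ in $D$ that meet $\{\Delta_\theta\le2\delta^2\}$. Then*
$$\int_{\Theta'}N_\theta(\delta)\,d\theta\le C\delta^{-d}.\tag{3}$$

*Proof.* It suffices to fix $c$ and integrate over $a\in B=[-3,3]^n$. For $t\in\mathbb Z^q$, put $t_m=0$ and
$$X_t=\{x\in D:\ t_j\varepsilon\le f_j(x)-f_m(x)<(t_j+1)\varepsilon\ \text{ for } j\le q\}.$$
These sets partition $D$ and do not depend on $\theta$. At most $(\sqrt n/\varepsilon+2)^q\le C\varepsilon^{-q}$ of them are nonempty. To each we attach a scalarization of Pascoletti-Serafini type [16]:
$$g_t(x)=\min_j\big(f_j(x)-t_j\varepsilon\big)-c|x|^2,$$
$$G_t(x,a)=\max_{y\in D}\big(g_t(y)+a\cdot y\big)-g_t(x)-a\cdot x\ge0.$$
For $x\in X_t$, $y\in D$ and all $j$,
$$f^\theta_j(x)-t_j\varepsilon\le g_t(x)+a\cdot x+\varepsilon,\qquad f^\theta_j(y)-t_j\varepsilon\ge g_t(y)+a\cdot y.$$
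Therefore
$$G_t(x,a)\le\Delta_\theta(x)+\varepsilon\qquad(x\in X_t).\tag{4}$$
Apply Proposition 3 to each $X_t$ with $\eta=2\varepsilon$. The Cauchy-Schwarz inequality gives $\sum_t|X_t|^{1/2}\le C\varepsilon^{-q/2}$, and (2) follows.

We prove (3) with each of the three exponents in (1).

*Exponent $n$.* The total number of cubes is $(\sqrt n/\delta)^n$.

*Exponent $(n+q)/2$.* Every counted cube lies in $\{\Delta_\theta\le11\sqrt n\,\delta\}$. Apply (2) and divide by the volume of a cube.

*Exponent $2q$.* We use Minty's change of variables [13]. Take $\varepsilon=2\delta^2$ and fix $t$. For a cube $Q$ with center $z_Q$, put
$$B_Q=\{a\in B:\ \min_{x\in Q}G_t(x,a)\le4\delta^2\}.$$
Let $a\in B_Q$ and $a'\in B_{Q'}$, with the minima attained at $x$ and $x'$. Then
$$(a-a')\cdot(x-x')=G_t(x',a)+G_t(x,a')-G_t(x,a)-G_t(x',a')\ge-8\delta^2.$$
If also $a+z_Q=a'+z_{Q'}$, we get $|z_Q-z_{Q'}|^2-\delta|z_Q-z_{Q'}|\le8\delta^2$, and so $|z_Q-z_{Q'}|\le4\delta$. Thus each point belongs to at most $C$ of the sets $B_Q+z_Q\subseteq[-3,4]^n$, which gives $\sum_Q|B_Q|\le C$.

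By (4), a cube $Q$ is counted only if $a\in B_Q$ for some $t$ with $X_t\neq\emptyset$. There are at most $C\delta^{-2q}$ such $t$. □

### 4.3 Convergence for mPS

Let $Q$ be a dyadic cube with center $z$ and diameter $\delta=h_i$, where $i\ge1$. We compare its points with distant competitors only:
$$\mu_Q(\theta)=\min_{x\in Q}\ \max_{y\in D,\ |y-z|\ge\delta}\ \min_j\big(f_j^\theta(y)-f_j^\theta(x)\big).$$
Competitors exist because $\delta\le\sqrt n/2$. We call $Q$ *undecided* at step $k$ if
$$\min_Q\Delta_\theta\le3h_k\qquad\text{and}\qquad|\mu_Q(\theta)|\le3h_k.$$

**Proposition 5.** *Let $\theta\in\Theta$ and $h_k\le\delta$. If no cube of diameter $\delta$ is undecided at step $k$, then $R_k(\theta)\le6\delta$.*

*Proof.* Take $v\in V_k$ and a cube $Q$ containing it. By Proposition 1, $\mu_Q\le\min_Q\Delta_\theta\le3h_k$. Since $Q$ is not undecided, $\mu_Q<-3h_k$. So there is $x\in Q$ such that, for $y\in D$,
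$$f^\theta(y)\ge f^\theta(x)-3h_k\mathbf 1\quad\Longrightarrow\quad|y-z|<\delta.\tag{5}$$
Choose a Pareto point with value at least $f^\theta(x)$, and a corner $p$ of an active cell containing it. Then $f^\theta(p)\ge f^\theta(x)-h_k\mathbf 1$. By (5), the point $p$ and all corners occurring in the definition of $r_k(p)$ lie within $\delta$ of $z$. Hence $r_k(p)\le2\delta$ and $|v-p|\le3\delta/2$. As $v$ was arbitrary, $R_k\le2h_k+7\delta/2\le6\delta$. □

The next step is a continuous counterpart of the near-tie estimates of smoothed analysis (see [3] and its references). It uses the quadratic term, which can favor one cube over all distant competitors at once.

**Proposition 6.** *Suppose $3h_k\le\delta^2$. The set of $\theta\in\Theta$ for which some cube of diameter $\delta$ is undecided at step $k$ has measure at most $Ch_k\delta^{-d-2}$.*

*Proof.* Fix $Q$, and define the compact sets
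$$U_Q=\{\theta\in\Theta:Q\text{ is undecided}\},\qquad A_Q=\{\theta\in\Theta':\min_Q\Delta_\theta\le2\delta^2\}.$$
Put $\omega=(2z,1)$. Then
$$p_{\theta+s\omega}(x)=p_\theta(x)-s|x-z|^2+s|z|^2.$$
Since $|x-z|\le\delta/2$ on $Q$, for $s\ge0$ we obtain
$$\mu_Q(\theta+s\omega)\le\mu_Q(\theta)-\tfrac34s\delta^2,\qquad \min_Q\Delta_{\theta+s\omega}\le\min_Q\Delta_\theta+\tfrac14s\delta^2.\tag{6}$$

Write $\theta=(b,0)+c\,\omega$ with $b\in\mathbb R^n$. This change of variables preserves measure. Fix $b$. By the first inequality in (6), the corresponding section of $U_Q$ has measure at most $8h_k/\delta^2$.

If that section contains a point $\theta$, the second inequality gives $\theta+s\omega\in A_Q$ for all $s\in[0,1]$. The section of $A_Q$ then has measure at least 1. Integrating in $b$ yields
$$|U_Q|\le8h_k\delta^{-2}|A_Q|.$$
Finally, $\sum_Q|A_Q|=\int_{\Theta'}N_\theta(\delta)\,d\theta\le C\delta^{-d}$ by (3). □

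**Theorem 1.** *Let $f:D\to\mathbb R^m$ have $\frac12$-Lipschitz components, let $d$ be as in (1), and apply Algorithm 1 to $f^\theta$ with $\theta\in\Theta$.*

1. *For all $k\ge1$ and $\delta>0$,*
$$|\{\theta\in\Theta:R_k(\theta)>\delta\}|\le C\,2^{-k}\delta^{-d-2}.\tag{7}$$
*In particular $\int_\Theta R_k\,d\theta\le C\,2^{-k/(d+2)}$.*
2. *For almost every $\theta\in\Theta$, the algorithm strictly localizes $P_\theta$, and for all large $k$,*
$$d_{\mathcal H}(S_k(\theta),P_\theta)\le R_k(\theta)\le\big(k^2\,2^{-k}\big)^{1/(d+2)}.$$
3. *For almost every $\theta\in\Theta$ and every $0<\alpha<1/(d+2)$, there is $M<\infty$ such that*
$$\operatorname{dist}(x,P_\theta)\le M\,\Delta_\theta(x)^\alpha\qquad\text{for all }x\in D.$$
*In particular $W_\theta=\overline{P_\theta}$.*

*Proof.* Since $R_k\le3\sqrt n$, in (7) we may assume $\delta<3\sqrt n$. Choose $i\ge1$ with $6h_i\le\delta<12h_i$. If $h_k\le\min\{h_i,h_i^2/3\}$, Propositions 5 and 6, applied to cubes of diameter $h_i$, give (7). Otherwise $2^{-k}\delta^{-d-2}\ge1/C$, and (7) is trivial after enlarging the constant. Integrating $\min\{|\Theta|,C2^{-k}\delta^{-d-2}\}$ over $\delta>0$ gives the bound on the integral.

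For item 2, take $\delta=(k^22^{-k})^{1/(d+2)}$ in (7). The resulting bounds $Ck^{-2}$ are summable, so the Borel-Cantelli lemma and Proposition 2 apply.

For item 3, let $\theta$ satisfy item 2. If $\Delta_\theta(x)=0$, then $x$ lies in every $S_k(\theta)$, hence in $\overline{P_\theta}$. If $\Delta_\theta(x)$ is small and positive, choose $k$ with $h_k/4\le\Delta_\theta(x)<h_k/2$. Then $x\in S_k(\theta)$, and item 2 gives the bound. The remaining points are covered by enlarging $M$. □

Item 3 does not mention the algorithm, so it applies to any method that produces points of small gap. We also obtain a bound on the cost of certification.

**Corollary 1.** *In the setting of Theorem 1, let $\theta$ be uniform in $\Theta$ and let $\delta,\rho\in(0,1)$. Put $d_1=\min\{n,(n+q)/2\}$. With probability at least $1-\rho$, mPS reaches $R_k\le\delta$ within $C_\rho\,\delta^{-(d+2)d_1}$ evaluations, where $C_\rho$ depends only on $n,m,\rho$.*

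*Proof.* Take the first $k\ge1$ for which the right side of (7) is at most $\rho|\Theta|/2$. With $S_0=D$, the first $k$ steps use at most $3^n\sum_{i<k}2^{ni}|S_i|$ evaluations. By Proposition 1, (2) and $|S_i|\le1$, this quantity has expectation at most $C2^{kd_1}$. Apply Markov's inequality. □

## 5 Benchmarks

We now construct three test functions that show the limits of Theorem 1. They share the following devices.

*Extension.* It is enough to define a Lipschitz map $F$ on a compact set $K\subseteq D$, and to study $F+p_\theta\mathbf 1$ on $K$ for $|\theta|_\infty\le s_0$, where $0<s_0\le1$.

Indeed, let $L\ge3\sqrt n$ be a Lipschitz constant for all $F_j$. It is also one for $p_\theta$. Extend each $F_j$ to an $L$-Lipschitz function $\tilde F_j$ on $D$, and set
$$f_j=\frac{\tilde F_j-3L\operatorname{dist}(\cdot,K)}{8L}.$$
These functions are $\frac12$-Lipschitz, and $\theta/(8L)\in\Theta$. For $f^{\theta/(8L)}$, a point outside $K$ is worse in every objective than its nearest point in $K$. So the Pareto set is that of $F+p_\theta\mathbf 1$ on $K$, and gaps on $K$ are divided by $8L$. In Sections 5.1 to 5.3, $P_\theta$ and $\Delta_\theta$ refer to the unscaled problem on $K$.

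*Conflicting linear forms.* For $1\le r\le q$, define $\ell:\mathbb R^r\to\mathbb R^m$ by $\ell_j(v)=rv_j$ for $j\le r$, and $\ell_j(v)=-r\sum_iv_i$ for $j>r$. The first $r+1$ components sum to zero, and one of them has modulus at least $r|v|_\infty$. Hence
$$\min_j\ell_j(v)\le-|v|_\infty.\tag{8}$$

*Scales.* Put $\delta_l=2^{-l}$ and $J_l=[\frac1{2l+1},\frac1{2l}]$. The length of $J_l$ and its distance from the other intervals are at least $1/(12l^2)$. We use only $l\ge l_0$, with $l_0=l_0(n,m)$ large.

### 5.1 A Common Linear Term Is Not Enough

Let $K=\{0,e_1\}\cup\{se_1:\frac13\le s\le\frac23\}$, where $e_1$ is the first coordinate vector. With $\alpha(s)=s-\frac12$, put
$$F(0)=(0,1),\qquad F(e_1)=(1,0),\qquad F(se_1)=\big(-\alpha(s)s,\ \alpha(s)(1-s)\big).$$
For $m>2$, repeat the second objective. Let $c=0$ and $|a|_\infty\le1/6$. The perturbed values are $(0,1)$, $(1+a_1,a_1)$ and
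$$\big((a_1-\alpha(s))s,\ \ a_1-(a_1-\alpha(s))(1-s)\big).$$
The point $se_1$ is dominated by $0$ if $\alpha(s)\ge a_1$, and by $e_1$ if $\alpha(s)\le a_1$. Thus $P_\theta=\{0,e_1\}$.

The point with $\alpha(s)=a_1$ has value $(0,a_1)$, and no point improves both coordinates. It is therefore weakly Pareto optimal. After extension, Proposition 1 gives $d_{\mathcal H}(S_k,P_\theta)\ge1/3$ for every $k$ and every small $a$, including $a=0$.

### 5.2 Fewer Variables than Objectives

Here $n\le q$, so $d=n$.

**Proposition 7.** *If $n\le q$, there are $K$, $F$ and $s_0>0$ with the following property. For every $|\theta|_\infty<s_0$ and $l\ge l_0$, some $x\in K$ satisfies*
$$\Delta_\theta(x)\le Cl^2\delta_l^{\,n+2},\qquad\operatorname{dist}(x,P_\theta)\ge\delta_l.$$

*Proof.* Let $s_0=1/(9n)$, so that $p_\theta$ is 1-Lipschitz for $|\cdot|_\infty$. Write $\delta=\delta_l$, and let
$$Z_l=20\delta\mathbb Z^n\cap\big(J_l\times[0,1]^{n-1}\big).$$
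Then $\#Z_l\ge\delta^{-n}/(Cl^2)$. Assign to the points $z\in Z_l$ thresholds $c_z$ that run through the values $-s_0+2s_0i/\#Z_l$, for $1\le i\le\#Z_l$.

Around each $z$ place three segments,
$$x(z,\iota,s)=z+(3\delta\iota+s)e_1,\qquad\iota\in\{-1,0,1\},\quad|s|\le\delta.$$
On them define
$$\tau=z+se_1,\qquad g=\iota s+9\delta^2c_z\iota^2,\qquad F=2\ell(\tau)+g\mathbf 1.$$
We have $|g|\le2\delta$, and segments with the same center are at least $\delta$ apart. Distinct centers $z\in Z_l$ and $z'\in Z_{l'}$ satisfy $\lambda:=|z-z'|_\infty\ge10(\delta_l+\delta_{l'})$. For points $x,x'$ attached to them,
$$0.6\lambda\le|x-x'|_\infty\le1.4\lambda,\qquad0.9\lambda\le|\tau-\tau'|_\infty\le1.1\lambda,\qquad|g-g'|\le0.2\lambda.\tag{9}$$
So $F$ is $C$-Lipschitz and extends to the closure $K$ of all the segments. The added points have first coordinate zero.

Given $\theta$, choose $z\in Z_l$ with $0<c_z-c\le2s_0/\#Z_l$. Passing from $x(z,0,s)$ to $x(z,\pm1,s)$ changes every perturbed objective by
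$$\pm\big[s+3\delta\big(a_1-2c(z_1+s)\big)\big]+9\delta^2(c_z-c).$$
One of these two numbers is positive. Hence the middle segment contains no Pareto point, and its distance from $P_\theta$ is at least $\delta$.

Since $|a_1-2c(z_1+s)|\le1/3$, the bracket vanishes at some $s^*\in[-\delta,\delta]$. Let $x=x(z,0,s^*)$. Along each segment, $g+p_\theta$ is 2-Lipschitz in $s$. By (8), competitors with the same center contribute at most $9\delta^2(c_z-c)$ to $\Delta_\theta(x)$. By (8) and (9), competitors with other centers contribute at most $-1.8\lambda+1.6\lambda<0$. Thus $\Delta_\theta(x)\le9\delta^2(c_z-c)\le Cl^2\delta^{n+2}$. □

### 5.3 At Least as Many Variables as Objectives

Here $n>q$, so $q<d\le2q$. We first make the Pareto set oscillate, so that it has about $\delta^{-d}$ points that are isolated at scale $\delta$. We then create a near tie at one of them. The oscillation comes from a Weierstrass series with random coefficients, an idea adapted from Hunt's use of random phases [10]. The passage from small-ball estimates to separated points is the usual energy argument of fractal geometry [8,9].

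**Proposition 8.** *If $n>q$, there are $K$, $F$, $s_0>0$ and $b=b(n,m)$ with the following property. For almost every $|\theta|_\infty\le s_0$ and all large $l$, some $x\in K$ satisfies*
$$\Delta_\theta(x)\le l^{b}\delta_l^{\,d+2},\qquad\operatorname{dist}(x,P_\theta)\ge\delta_l.$$

*Proof.* Put $\nu=n-q$ and write $x=(u,w)\in\mathbb R^q\times\mathbb R^\nu$. Let $w_0$ be the center of $[0,1]^\nu$.

*Step 1: the function.* Let $\xi_{t\alpha\beta}$ be independent and uniform in the complex unit disk. Define
$$\psi(u,w)=\kappa\sum_{t\ge1}\frac{4^{-t}}{t^2}\sum_{\alpha=1}^q\sum_{\beta=1}^\nu\operatorname{Re}\Big(\xi_{t\alpha\beta}\,e^{\mathrm i(4^tu_\alpha+2^tw_\beta)}\Big),$$
$$\gamma_\theta=-\tfrac12|w-w_0|^2+\psi+p_\theta,\qquad F=\ell(u)+\gamma_0\mathbf 1.$$
The series for the first derivatives of $\psi$ and for its second derivatives in $w$ converge uniformly, with sums bounded by $C\kappa$. Choose $\kappa$ and $s_0$ small, depending only on $n,m$, so that for all $\xi$, all $|\theta|_\infty\le s_0$ and all $u,u'\in[0,1]^q$, $w\in\mathbb R^\nu$:

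- the Hessian of $\gamma_\theta$ in $w$ lies between $-2I$ and $-I/2$;
- $|\nabla_w\gamma_\theta(u,w_0)|\le1/8$;
- $|\gamma_\theta(u,w)-\gamma_\theta(u',w)|\le\frac12|u-u'|_\infty$.

Then $\gamma_\theta(u,\cdot)$ has a unique maximizer $w_\theta(u)$, which lies within $1/4$ of $w_0$. The maximum $\gamma^*(u)$ is $\frac12$-Lipschitz for $|\cdot|_\infty$, and
$$\tfrac14|w-w_\theta(u)|^2\le\gamma^*(u)-\gamma_\theta(u,w)\le|w-w_\theta(u)|^2.\tag{10}$$

*Step 2: the set.* Write $\delta=\delta_l$ and put $\lambda_l=l^{2n+1}\delta^{d/q}$. For $l\ge l_0$ we have $4\delta^2\le\lambda_l\le\delta<1/(12l^2)$. Let
$$T_l=\lambda_l\mathbb Z^q\cap\big(J_l\times[0,1]^{q-1}\big),\qquad b=(2n+1)q+3,\qquad\varepsilon_l=l^b\delta^{d+2}.$$
For $l_0$ large,
$$\varepsilon_l<\delta^2/4,\qquad \#T_l\cdot\varepsilon_l/\delta^2\ge l/C.\tag{11}$$
For each $u\in T_l$, draw $s_u$ uniformly from $[0,\delta)$, independently of all other choices. Put
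$$K_u=\{w\in[0,1]^\nu:\ w_1\in s_u+\delta\mathbb Z\}.$$
Let $K$ be the closure of the union of the sets $\{u\}\times K_u$, over $u\in T_l$ and $l\ge l_0$. The added points have $u_1=0$.

*Step 3: most maximizers are isolated.* Call $u\in T_l$ *crowded* if some $u'\in T_l$ satisfies
$$0<|u-u'|_\infty\le\delta,\qquad|w_\theta(u)-w_\theta(u')|\le5\delta.$$
In that case the Hessian bound shows that $w=w_\theta(u)$ satisfies
$$|\nabla_w\psi(u,w)-\nabla_w\psi(u',w)|\le10\delta.\tag{12}$$

Fix $u$, $u'$ and $w$, and let $r=|u-u'|_\infty\in[\lambda_l,\delta]$. Choose $\alpha$ with $|u_\alpha-u'_\alpha|=r$, and $t$ with $\frac14<4^tr\le1$. Then $1\le t\le l$. The $\nu$ components of the difference in (12) are independent. Component $\beta$ contains the independent summand $\operatorname{Re}(\xi_{t\alpha\beta}\zeta_\beta)$, where $\zeta_\beta$ is deterministic and
$$|\zeta_\beta|=2\kappa\,t^{-2}2^{-t}\sin(4^tr/2)\ge\frac{\sqrt r}{Cl^2}.$$
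Each component therefore has density at most $Cl^2r^{-1/2}$. So (12) has probability at most $C(l^2\delta r^{-1/2})^\nu$.

Sum over $u'$, grouping the distances into at most $l+1$ dyadic ranges $[r,2r)$ with $\lambda_l\le r\le\delta$. One range contains at most $C(r/\lambda_l)^q$ points and contributes at most
$$C\,l^{2\nu-(2n+1)q}\ \delta^{\nu-d}r^{q-\nu/2}.$$
For $\delta^2\le r\le\delta$, the definition of $d$ gives
$$\delta^{\nu-d}r^{q-\nu/2}\le\max\big\{\delta^{2q-d},\ \delta^{(n+q)/2-d}\big\}=1.$$
Let $Y_u$ be the set of $w\in[0,1]^\nu$ that satisfy (12) for some $u'\in T_l$ with $0<|u-u'|_\infty\le\delta$. Since $\nu\le n-1$, we have shown that $\mathbb E|Y_u|\le Cl^{-2}$.

Write $a=(a',a'')\in\mathbb R^q\times\mathbb R^\nu$. The equation for $w=w_\theta(u)$ is
$$a''=w-w_0-\nabla_w\psi(u,w)+2cw.$$
For fixed $\xi,u,c$, the right side is 2-Lipschitz in $w$. Hence the parameters $\theta$ for which $u$ is crowded have measure at most $C|Y_u|$.

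Let $\phi_l$ be the fraction of crowded points in $T_l$. Then $\sum_l\mathbb E\int\phi_l\,d\theta<\infty$. For almost every $(\xi,\theta)$, at least half of $T_l$ is therefore uncrowded for all large $l$.

*Step 4: a near tie occurs.* Fix such a pair $(\xi,\theta)$ and a point $u\in T_l$. The function
$$H(v)=\max\{\gamma_\theta(u,w):\ w\in\mathbb R^\nu,\ w_1=v\}$$
is strictly concave. Its maximizer $v^*$ is the first coordinate of $w_\theta(u)$, and (10) gives
$$\tfrac14(v-v^*)^2\le\gamma^*(u)-H(v)\le(v-v^*)^2.$$
By concavity, $H$ is $4\delta$-Lipschitz on $[v^*-\delta,v^*+\delta]$. So $H(v)-H(v+\delta)$ is $8\delta$-Lipschitz on $[v^*-\delta,v^*]$. It is negative at the left endpoint and at least $\delta^2/4$ at the right endpoint.

The point $v$ of $s_u+\delta\mathbb Z$ in $(v^*-\delta,v^*]$ is uniformly distributed. With probability at least $\varepsilon_l/(8\delta^2)$, it therefore satisfies
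$$0<H(v)-H(v+\delta)\le\varepsilon_l.\tag{13}$$
These events are independent for different $u$. By (11), for large $l$ the probability that (13) fails at every uncrowded $u$ is at most $e^{-l/C}$. By the Borel-Cantelli lemma and Fubini's theorem, we can fix $\xi$ and all the shifts so that, for almost every $\theta$ and all large $l$, some uncrowded $u\in T_l$ satisfies (13).

*Step 5: the runner-up is the required point.* For this $u$, let $w$ attain $H(v+\delta)$, and put $x=(u,w)$. Then $\gamma_\theta(x)\ge\gamma^*(u)-\delta^2$. By (10), $|w-w_\theta(u)|\le2\delta$, so $x\in K$. The point attaining $H(v)$ lies in $K_u$ for the same reason. By (13) and strict concavity, it is the only maximizer of $\gamma_\theta(u,\cdot)$ on $K_u$.

Competitors with the same $u$ thus contribute at most $\varepsilon_l$ to $\Delta_\theta(x)$. Any other $(u',w')\in K$ has $|u-u'|_\infty\ge\lambda_l$. By (8), it contributes at most
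$$-|u-u'|_\infty+\gamma^*(u')-\gamma^*(u)+\delta^2\le-\lambda_l/2+\delta^2<0.$$
Hence $\Delta_\theta(x)\le\varepsilon_l$.

Finally, let $(u',w')\in P_\theta$ with $|u-u'|_\infty\le\delta$. Then $u'\in T_l$, and $w'$ maximizes $\gamma_\theta(u',\cdot)$ on $K_{u'}$. If $u'=u$, then $w'_1=v$, so $|w-w'|\ge\delta$. If $u'\ne u$, then (10) gives $|w'-w_\theta(u')|\le2\delta$. Since $u$ is uncrowded, $|w-w'|>5\delta-4\delta=\delta$. Therefore $\operatorname{dist}(x,P_\theta)\ge\delta$. □

### 5.4 Sharpness of the Exponent

**Theorem 2.** *For all $n\ge1$ and $m\ge2$, there are a function $f:D\to\mathbb R^m$ with $\frac12$-Lipschitz components and constants $\sigma_0\in(0,\sigma]$ and $b_0$ with the following property. For almost every $\theta\in[-\sigma_0,\sigma_0]^{n+1}$ and all large $k$,*
$$k^{-b_0}\,2^{-k/(d+2)}\le d_{\mathcal H}(S_k(\theta),P_\theta)\le k\,2^{-k/(d+2)}.$$
*For these $\theta$, the error bound in item 3 of Theorem 1 fails for every $\alpha>1/(d+2)$.*

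*Proof.* Extend and rescale the function of Proposition 7 or Proposition 8. For almost every small $\theta$ and all large $l$, we obtain points $x_l$ with
$$\Delta_\theta(x_l)\le Cl^b2^{-l(d+2)},\qquad\operatorname{dist}(x_l,P_\theta)\ge2^{-l},$$
where $b=2$ in the first case. This proves the last assertion.

Take $l=\lceil(k+(b+1)\log_2k)/(d+2)\rceil$. For large $k$ we have $l\le k$, so $\Delta_\theta(x_l)\le C2^{-k}/k<h_k/2$. By Proposition 1, $x_l\in S_k(\theta)$. This gives the lower bound with $b_0=b+1$. The upper bound follows from Theorem 1. □

## 6 Conclusions and Perspectives

Strict localization by mPS fails for some Lipschitz problems, but it holds for almost every member of an $(n+1)$-parameter family through any of them. In that setting the sharp Hausdorff exponent is $1/(d+2)$, and the algorithm can certify its own error at this rate.

The rate concerns the Pareto set of the perturbed problem. Its points have gap $O(|\theta|)$ in the original problem, but we do not claim that the two Pareto sets are close. Theorem 2 shows sharpness in terms of cell size and of the gap. It does not show that the evaluation count of Corollary 1 is optimal among all algorithms, and a method that concentrates on the undecided cubes might need fewer evaluations.
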